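# Minimax long-run covariance estimation for high-dimensional linear processes with mixingale innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the minimax rate in the maximum entrywise norm for estimating the long-run covariance matrix of an $n$-dimensional linear process from $T$ observations. The innovations are sub-Weibull($\alpha$) white noise. They and their lagged products are mixingales with stretched exponential rates of orders $\gamma_1\ge\gamma_2$, and the linear weights are summable against $j^r$, $r\ge1$. With $a=1+2/\alpha+1/\gamma_2$ and $b=a+1/\gamma_1$, the rate for all $n\ge2$ and $T\ge1$ is the smaller of one and
$$\Big(\frac{\log n}{T}\Big)^{\frac r{2r+1}}+\min\Big\{\Big(\frac{(\log n)^a}{T}\Big)^{\frac r{2r+1}},\ \Big(\frac{(\log n)^b}{T}\Big)^{\frac12}\Big\}.$$
When this expression is at most one, a flat-top HAC estimator with a suitable bandwidth attains it. The lower bound holds for every estimator and uses stationary ergodic processes. We also show that a fixed-lag autocovariance matrix has minimax rate $\sqrt{(\log n)^a/T}$ when $(\log n)^a\le T\le n^\beta$.

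## 1 Introduction

This paper asks how accurately the second-order structure of a high-dimensional linear process can be estimated when its innovations satisfy only tail and mixingale conditions. The setting is that of Mendes and Lopes (2023), henceforth ML. Their dependence conditions involve only the first two conditional moments, so higher conditional moments may be arbitrarily persistent.

ML bound the error of a flat-top heteroskedasticity and autocorrelation consistent (HAC) estimator by adding autocovariance bounds over the lags. For bandwidth $M$, tail index $\alpha$ and mixingale order $\gamma$, their stochastic term is
$$\frac{M}{\sqrt T}(\log n)^{1+2/\alpha+1/\gamma}(\log\log n+\log T)^{2/\alpha}.\tag{1}$$
A term linear in $M$ also appears in Babii, Ghysels and Striaukas (2022), who work with regression residuals under $\tau$-mixing.

Better dependence on $M$ is known under other assumptions. Scalar Gaussian minimax theory is classical (Bentkus, 1985). Sun et al. (2018) treat high-dimensional Gaussian processes and linear processes with independent innovations. Under functional dependence, Zhang and Wu (2017) obtain $\sqrt{M/T}(\log n)^{1+2/\alpha}$ for sub-Weibull data. With finitely many moments they obtain $\sqrt{M\log n/T}$ plus a term polynomial in $n$. See also Zhang and Wu (2021) and Chang et al. (2022). These results rest on independence, coupling or mixing, none of which is assumed here. We know of no earlier lower bound for long-run covariance estimation that involves the tail and mixingale orders.

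We replace (1) by a bound with leading term $\sqrt{(M+K_M)\log n/T}$, where $K_M$ is at most a power of $\log(3nT)$. Tails and dependence are thus added to the bandwidth instead of multiplying it. Our main result is a lower bound showing that the resulting rate cannot be improved, including every power of $\log n$. Its starting point is a rare and persistent regime, the device behind the martingale lower bounds of Lesigne and Volný (2001) and Fan, Grama and Liu (2012). A regime of high variance is excluded here, because the squares are mixingales. We instead construct two exact white noises with short memory, one of which is hard to distinguish from a linear filter of the other.

The same arguments give the exact rate for autocovariance matrices. For independent data the tail index affects only a second-order term (Kuchibhotla and Chakrabortty, 2022). Under other dependence conditions, truncation protects against heavy tails (Wang and Tsay, 2023; Xu et al., 2026). In the mixingale class the tail index enters the leading term for every estimator.

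### 1.1 Notation

We write $|\cdot|_1$ for the $\ell_1$ norm of a vector or of the coefficients of a Laurent series, and $\|A\|_{\max}=\max_{i,j}|A_{ij}|$. The $L_p$ norm is $\|\cdot\|_p$, and $\|X\|_{\psi_\alpha}=\inf\{x>0:\mathbb E\exp(|X/x|^\alpha)\le2\}$. The lag operator is $L$, and $\mathbf e_i$ is the $i$th unit vector. Positive constants $c$ may change from line to line. Unless stated otherwise, they and the constants in $\lesssim$ and $\asymp$ depend only on the parameters $\alpha,\gamma_1,\gamma_2,r,c_0,c_\rho$ below. Throughout, $n\ge2$ and $T\ge1$.

## 2 Preliminaries

This section defines the model and the estimators, and states a concentration inequality.

### 2.1 Linear processes with mixingale innovations

Fix $\alpha,c_0,c_\rho>0$, $r\ge1$ and $0<\gamma_2\le\gamma_1\le\infty$. For $k\ge1$ put $\rho_\nu(k)=\exp(-k^{\gamma_\nu}/c_\rho)$. If $\gamma_\nu=\infty$, put $\rho_\nu(k)=0$ and $1/\gamma_\nu=0$.

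**Definition 1.** The class $\mathcal P_n$ consists of the $\mathbb R^n$-valued processes $\mathbf Y_t=\sum_{j\ge0}C_j\mathbf X_{t-j}$ with the following properties. The sequence $\{\mathbf X_t\}$ is centred, weakly stationary, serially uncorrelated and adapted to a filtration $\{\mathcal F_t\}$. For all $i,j\le n$, $s\le t$ and $k\ge1$:

- **(A1)** $\|X_{it}\|_{\psi_\alpha}\le c_0$;
- **(A2)** $\|\mathbb E[X_{it}\mid\mathcal F_{t-k}]\|_1\le c_0\rho_1(k)$;
- **(A3)** $\|\mathbb E[X_{it}X_{js}\mid\mathcal F_{t-k}]-\mathbb E[X_{it}X_{js}]\|_1\le c_0\rho_2(k)$;
- **(A4)** $\sum_{l\ge0}(1+l)^r|\mathbf e_i'C_l|_1\le c_0$.

ML consider $\gamma_1=\gamma_2=\gamma$, and (A3) is the hypothesis on products in their Theorem 3. Under (A1), using $L_2$ in (A2) changes only $c_0$ and $c_\rho$. The case $\gamma_1=\infty$ is that of martingale differences, for which (A3) matters only at $s=t$.

### 2.2 HAC estimators

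Let $\Gamma(h)=\mathbb E[\mathbf Y_t\mathbf Y_{t-h}']$. The long-run covariance matrix is $\Omega=\sum_{h\in\mathbb Z}\Gamma(h)$. For $h\ge0$ put $\widehat\Gamma_T(h)=T^{-1}\sum_{t=h+1}^T\mathbf Y_t\mathbf Y_{t-h}'$ and $\widehat\Gamma_T(-h)=\widehat\Gamma_T(h)'$. For an integer $M\ge1$ define
$$\widehat\Omega^{\rm NW}_M=\sum_h\Big(1-\frac{|h|}M\Big)_+\widehat\Gamma_T(h),\qquad \widehat\Omega_M=2\widehat\Omega^{\rm NW}_{2M}-\widehat\Omega^{\rm NW}_M .$$
The first is the estimator of Newey and West (1987). The second is the flat-top estimator with kernel $\kappa(u)=1\wedge(2-|u|)_+$ (Politis and Romano, 1995; Politis, 2011).

By (A4), $\sum_h(1+|h|)^r|\Gamma_{ij}(h)|\le c$. Also $|1-\kappa(h/M)(1-|h|/T)_+|\le\mathbf 1\{|h|>M\}+|h|/T$. Therefore
$$\|\mathbb E\widehat\Omega_M-\Omega\|_{\max}\lesssim M^{-r}+T^{-1}.\tag{2}$$

### 2.3 Concentration inequality

Put $\Lambda=\log(3nT)$ and
$$K_M=\Lambda^{2/\alpha+1/\gamma_2}\big(M\wedge\Lambda^{1/\gamma_1}\big),\qquad R_M=K_M\big(1\vee M\Lambda^{-1/\gamma_2}\big).$$

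**Theorem 1 (Concentration for HAC estimators).** *Let $\{\mathbf Y_t\}\in\mathcal P_n$ and $M\ge1$, and let $\widehat\Omega$ be $\widehat\Omega_M^{\rm NW}$ or $\widehat\Omega_M$. Write*
$$x(\tau)=\sqrt{\frac{(M+K_M)\tau}{T}}+\frac{R_M\tau}T .$$
*Then $\mathbb E\|\widehat\Omega-\mathbb E\widehat\Omega\|_{\max}\le c\,x(\log n)$, and for all $\tau\ge\log n$,*
$$\Pr\big(\|\widehat\Omega-\mathbb E\widehat\Omega\|_{\max}>c\,x(\tau)\big)\le e^{-\tau}+(nT)^{-2}.$$

The quantity $K_M$ stops growing once $M$ exceeds $\Lambda^{1/\gamma_1}$. If $M\ge K_M$ and $T\ge R_M^2\log(n)/M$, the bound has the Gaussian order $\sqrt{M\log n/T}$.

## 3 A lower bound for all estimators

Let $a=1+2/\alpha+1/\gamma_2$ and $b=a+1/\gamma_1$. Define
$$\phi_0=\Big(\frac{\log n}T\Big)^{\frac r{2r+1}},\qquad\phi_1=\Big(\frac{(\log n)^a}T\Big)^{\frac r{2r+1}},\qquad\phi_2=\Big(\frac{(\log n)^b}T\Big)^{\frac12},$$
and put $\phi=\phi_0+(\phi_1\wedge\phi_2)$.

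**Theorem 2 (Lower bound).** *For every estimator $\widetilde\Omega$ based on $\mathbf Y_1,\dots,\mathbf Y_T$ there is a strictly stationary ergodic process in $\mathcal P_n$, with independent coordinates, for which*
$$\Pr\big(\|\widetilde\Omega-\Omega\|_{\max}\ge c(1\wedge\phi)\big)\ge1-\exp(-n^{1/4}/8).$$

We outline where $\phi_1$ and $\phi_2$ come from. The proof is in Section S2.

Each coordinate spends the whole sample in a special regime with probability of order $n^{-1/2}$. In that regime the innovations remain white noise of unit variance. However, a fixed share of their spectrum at frequencies below $1/M$ is carried by rare bursts. A burst has height $B\asymp(\log n)^{1/\alpha}$ and length $m\asymp(\log n)^{1/\gamma_2}$, and consists of randomly signed pulses of length about $M$.

The sample then contains only about $T/(B^2Mm)$ bursts. A relative change of order $\sqrt{B^2Mm\log n/T}$ in their frequencies cannot be detected in all coordinates at once. We arrange that such a change imitates a change of the linear filter. Condition (A4) limits its size to $M^{-r}$, and balancing the two sizes gives $\phi_1$. Condition (A2) requires $M\lesssim(\log n)^{1/\gamma_1}$, and when this constraint binds we get $\phi_2$.

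## 4 The minimax rate

**Theorem 3 (Minimax rate).** *For all $n\ge2$ and $T\ge1$,*
$$\inf_{\widetilde\Omega}\sup_{\mathcal P_n}\mathbb E\|\widetilde\Omega-\Omega\|_{\max}\asymp1\wedge\phi .$$
*If $\phi\le1$, the rate is attained by $\widehat\Omega_M$ with $M=\lceil\phi^{-1/r}\rceil$.*

*Proof.* The lower bound is Theorem 2. If $\phi>1$, the zero estimator gives the upper bound.

Let $\phi\le1$ and $y=\log(n)/T=\phi_0^{2+1/r}$. Then $M\le2\phi^{-1/r}$, so $My\le2\phi^2$. The bias (2) is $O(\phi)$.

If $T\le n$, then $\Lambda\lesssim\log n$. Since $\phi_1\le\phi$ or $\phi_2\le\phi$,
$$K_My\lesssim\min\{M\phi_1^{2+1/r},\phi_2^2\}\lesssim\phi^2.$$
If $T>n$, then $K_M\lesssim(\log T)^{b-1}\lesssim y^{-1/(2r+1)}$, so $K_My\lesssim\phi_0^2$.

In both cases $R_My\le MK_My\lesssim\phi^{2-1/r}\le\phi$, because $r\ge1$. Apply Theorem 1. ∎

In particular, uniformly consistent estimation is possible if and only if $T/(\log n)^a\to\infty$. For $n\ge3$ the rate takes three forms.

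| Sample size | Minimax rate |
|---|---|
| $(\log n)^a\le T\le(\log n)^{b+2r(b-a)}$ | $((\log n)^a/T)^{r/(2r+1)}$ |
| $(\log n)^{b+2r(b-a)}\le T\le(\log n)^{b+2r(b-1)}$ | $((\log n)^b/T)^{1/2}$ |
| $T\ge(\log n)^{b+2r(b-1)}$ | $(\log n/T)^{r/(2r+1)}$ |

A root-$T$ range therefore lies between two nonparametric ones. In the last range the rate does not depend on $\alpha$, $\gamma_1$ or $\gamma_2$.

For example, take sub-Gaussian tails, $\gamma_1=\gamma_2=1$ and $r=2$. Consistency requires $T\gg(\log n)^3$, and the transitions occur at $(\log n)^8$ and $(\log n)^{16}$. When $n$ is a power of $T$, the rate is $(\log n/T)^{2/5}$. For the same weights, the bound in ML gives $T^{-1/4}$ up to logarithms. (Their smoothness index is our $r-1$.)

**Remark (Martingale differences).** If $\gamma_1=\infty$, then $a=b$ and the first range disappears. The rate is $1\wedge(\phi_0+\sqrt{(\log n)^a/T})$. Martingale differences and uncorrelated mixingales thus have the same consistency threshold but different minimax rates.

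## 5 Applications

We give the sharp rate for autocovariances, and then show that the condition on lagged products cannot be dropped.

### 5.1 Lag-$h$ autocovariance matrices

**Corollary 1.** *Fix an integer $h\ge0$ and $\beta>0$. If $T>h$ and $(\log n)^a\le T\le n^\beta$, then*
$$\inf_{\widetilde\Gamma}\sup_{\mathcal P_n}\mathbb E\|\widetilde\Gamma-\Gamma(h)\|_{\max}\asymp\sup_{\mathcal P_n}\mathbb E\|\widehat\Gamma_T(h)-\Gamma(h)\|_{\max}\asymp\sqrt{\frac{(\log n)^a}T},$$
*with constants that also depend on $h$ and $\beta$.*

Up to iterated logarithms, the bound in Theorem 3 of ML exceeds $\sqrt{\log n/T}$ by the factor $(\log n)^{2/\alpha+1/\gamma}$. On $\mathcal P_n$ the correct factor is its square root. No estimator improves on the order of the sample autocovariance.

### 5.2 The condition on lagged products

Assumption DGP in ML imposes (A3) only for $s=t$. It is asserted after their Theorem 3 that the case $s<t$ follows for uncorrelated mixingales. The next example shows that it must be assumed separately.

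**Proposition 1.** *Let $\gamma_1<\infty$, and require (A3) only for $s=t$. Then there are two fixed scalar processes satisfying the conditions such that no estimator of $\Omega$ is consistent for both.*

*Proof.* Let $\epsilon_t$ be independent symmetric signs, and let $\theta=\pm1/2$ be symmetric and independent of them. Put $X_t=\epsilon_t+\theta\epsilon_{t-1}$ and $\mathcal F_t=\sigma(\theta,\epsilon_s:s\le t)$. This is a bounded white noise with $\mathbb E[X_t\mid\mathcal F_{t-2}]=0$ and $\mathbb E[X_t^2\mid\mathcal F_{t-1}]=5/4$. However, $\mathbb E[X_tX_{t-1}\mid\mathcal F_{t-k}]=\theta$ for every $k\ge2$.

The processes $(1\pm L/2)^{-1}X_t$ have long-run variances $5/9$ and $5$. Each equals $\{\epsilon_t\}$ on an event of probability $1/2$ that is independent of $\{\epsilon_t\}$. So for every $T$, any estimator errs by more than $2$ with probability at least $1/4$ under one of them. Rescaling gives any prescribed $c_0$. ∎

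## 6 Discussion

Over $\mathcal P_n$, the HAC bound of ML can be improved by a power of $T$, and for fixed lags their extra logarithmic factor can be replaced by its square root. Theorem 2 and Corollary 1 show that the improvement stops there. The obstruction is persistence in conditional fourth moments, which (A2) and (A3) leave free.

The bandwidth in Theorem 3 uses the parameters of the class, and we have not studied adaptation. We also do not claim that the term $R_M\tau/T$ in Theorem 1 is sharp at every bandwidth.

## S1 Proof of the concentration inequality

For an interval $I$ of integers, write $X_i(I)=\sum_{t\in I}X_{it}$.

**Lemma 1.** *Let $\Pi$ partition at most $T$ consecutive integers into intervals, called cells. Suppose that all cells have length $M$, except that the first and last may be shorter. For $i,j\le n$ and an integer $d\ge0$, put $Q=\sum_{I\in\Pi}X_i(I)X_j(I-d)$. Then $Q-\mathbb EQ=Q^{(1)}+Q^{(2)}$, where for all $p\ge2$*
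$$\|Q^{(1)}\|_p\le c(1+d)\Big(\sqrt{pT(M+K_M)}+pR_M\Big),\qquad\|Q^{(2)}\|_1\le c(nT)^{-4}.$$

*Proof.* **Step 1: truncation.** Let $\varepsilon=(nT)^{-20}$. By (A1), (A2) and the inequality $\|Z\|_2\le\|Z\|_1^{1/3}\|Z\|_4^{2/3}$, we can choose $B\ge1$ and integers $1\le m_1\le m_2$, with $B\asymp\Lambda^{1/\alpha}$ and $m_\nu\asymp\Lambda^{1/\gamma_\nu}$, such that
$$\|X_{it}\mathbf 1\{|X_{it}|>B/2\}\|_2\le\varepsilon,\qquad\|\mathbb E[X_{it}\mid\mathcal F_{t-m_1}]\|_2\le\varepsilon,\qquad c_0\rho_2(m_2)\le\varepsilon .$$
Let $\bar X_t$ be $X_{it}\mathbf 1\{|X_{it}|\le B/2\}$ minus its conditional mean given $\mathcal F_{t-m_1}$. Then $|\bar X_t|\le B$ and $\|\bar X_t-X_{it}\|_2\le3\varepsilon$.

Put $w=M\wedge m_1$. Cut each cell into consecutive *pieces* of length $w$, the last possibly shorter. Let $c_1=1+\max_i\mathbb EX_{it}^2$. For a piece $J$ with first element $t_J$, set
$$U_J=\bar X(J)\,\mathbf 1\big\{\mathbb E[\bar X(J)^2\mid\mathcal F_{t_J-m_2}]\le c_1|J|\big\}.$$
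This variable is $\mathcal F_{\max J}$-measurable. Since $m_1\le m_2$, almost surely
$$|U_J|\le B|J|,\qquad\mathbb E[U_J\mid\mathcal F_{t_J-m_1}]=0,\qquad\mathbb E[U_J^2\mid\mathcal F_{t_J-m_2}]\le c_1|J|.\tag{S1}$$

By (A3), $\mathbb E[\bar X(J)^2\mid\mathcal F_{t_J-m_2}]$ is within $cT^2\varepsilon$ in $L_1$ of $\mathbb EX_i(J)^2\le(c_1-1)|J|$. The indicator therefore vanishes with probability at most $cT^2\varepsilon$. It follows that $\|U_J-X_i(J)\|_2\le cBT^2\varepsilon^{1/2}$.

Put $S_I=\sum_{J\subset I}U_J$. Define $S_I^*$ in the same way from coordinate $j$ and the cell $I-d$. By Cauchy–Schwarz,
$$\sum_{I\in\Pi}\|S_IS_I^*-X_i(I)X_j(I-d)\|_1\le cB^2T^4\varepsilon^{1/2}\le c(nT)^{-4}.\tag{S2}$$

**Step 2: conditional moments of a group.** Collect consecutive cells into *groups* of $\lceil m_2/M\rceil$ cells, the last possibly smaller. Every group has length at most $H=M\lceil m_2/M\rceil$, with equality except possibly for the first and last. Put
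$$K=B^2wm_2\asymp K_M,\qquad R=B^2wH\asymp R_M,$$
and note that $m_2\le H\le M+K$.

Fix a group with length $\ell$ and first element $t_0$. Let $\mathbb E_0$ and $\Pr_0$ denote conditioning on $\mathcal F_{t_0-m_2}$. With sums over this group, put $W=\sum_JU_J^2$ and $N=\sum_IS_I^2$. Since $U_J^2\le B^2w|J|$, we have $W\le R$.

To bound $\mathbb E_0W^2$, fix $J$ and consider the pieces $J'$ equal to or later than $J$. If $t_{J'}-m_2\ge\max J$, then (S1) gives $\mathbb E_0U_J^2U_{J'}^2\le c_1|J'|\,\mathbb E_0U_J^2$. The remaining pieces have total length at most $3m_2$, so their $U_{J'}^2$ sum to at most $3K$. Hence
$$\mathbb E_0W^2\le2c_1\ell(c_1\ell+3K)\le c\,\ell(M+K).\tag{S3}$$

We claim that for every integer $q\ge2$,
$$\mathbb E_0N^q\le q!\,c^qR^{q-2}\ell(M+K).\tag{S4}$$
If $M\le m_1$, then $N=W\le R$ and (S3) suffices.

Let $M>m_1$. The variable $N$ is the average of $(\sum_I\sigma_IS_I)^2$ over all choices of signs $\sigma_I$. By Jensen's inequality it is enough to bound $\mathbb E_0(\sum_I\sigma_IS_I)^{2q}$ for fixed signs.

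Number the pieces consecutively and split this sum by residue modulo 3. Between two successive pieces of one class lies a piece of full length $m_1$. Otherwise an interior cell would consist of a single short piece. By (S1), each of the three sums is therefore the terminal value $Z$ of a martingale $\{Z_k\}$ with $Z_0=0$ and initial $\sigma$-field $\mathcal F_{t_0-m_2}$. Its increments have deterministic bounds whose squares sum to at most $R$.

Let $\tau$ be the first $k$ with $|Z_k|>\sqrt R$. The inequalities of Doob and Burkholder give
$$R^2\,{\Pr}_0(\tau<\infty)\le\mathbb E_0Z^4\le c\,\mathbb E_0W^2 .$$
On $\{\tau=\infty\}$ we have $Z^{2q}\le R^{q-2}Z^4$. On $\{\tau<\infty\}$ we have $|Z_\tau|\le2\sqrt R$. The Azuma–Hoeffding inequality, applied after time $\tau$, then bounds the conditional expectation of $Z^{2q}$ by $q!(cR)^q$. Thus $\mathbb E_0Z^{2q}\le q!\,c^qR^{q-2}\mathbb E_0W^2$, and (S4) follows.

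**Step 3: summing the groups.** Let group $l$ have first element $t_l$ and length $\ell_l$. Let $D_l$ be the sum of $S_IS_I^*$ over its cells, and put
$$\mathcal A_l=\mathcal F_{t_l-d-m_2},\qquad\bar D_l=D_l-\mathbb E[D_l\mid\mathcal A_l].$$
Use $2|S_IS_I^*|\le S_I^2+S_I^{*2}$, and apply (S4) to the group and to its shift. Expanding the exponential gives
$$\mathbb E[e^{\lambda\bar D_l}\mid\mathcal A_l]\le\exp\{c\lambda^2\ell_l(M+K)\},\qquad|\lambda|\le1/(cR).$$

Put $g=1+\lceil(d+m_2)/H\rceil\le2+d$. Then $\bar D_l$ is $\mathcal A_{l+g}$-measurable whenever group $l+g$ exists. By iterated conditioning, the sum of the $\bar D_l$ over one residue class modulo $g$ has moment generating function at most $\exp\{c\lambda^2T(M+K)\}$ in the same range of $\lambda$. Its $L_p$ norm is therefore at most $c(\sqrt{pT(M+K)}+pR)$. Adding the classes proves the bound for $Q^{(1)}=\sum_l\bar D_l$.

Let $Q_l$ be the part of $Q$ coming from group $l$. Then
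$$Q^{(2)}=\sum_l\Big\{(Q_l-D_l)+\mathbb E[D_l-Q_l\mid\mathcal A_l]+\big(\mathbb E[Q_l\mid\mathcal A_l]-\mathbb EQ_l\big)\Big\}.$$
The first two terms are bounded by (S2). By (A3), the third contributes at most $T^2\varepsilon$ in $L_1$. ∎

*Proof of Theorem 1.* There are $M$ partitions of $\mathbb Z$ into intervals of length $M$. Two integers $s,t$ share a cell in $(M-|s-t|)_+$ of them. Hence $T\widehat\Omega_M^{\rm NW}$ is the average of $\sum_{I\in\Pi}\mathbf Y(I)\mathbf Y(I)'$ over their restrictions $\Pi$ to $\{1,\dots,T\}$. The $(u,v)$ entry of this sum is
$$\sum_{k,l\ge0}\ \sum_{i,j\le n}(C_k)_{ui}(C_l)_{vj}\sum_{I\in\Pi}X_i(I-k)X_j(I-l),$$
and the series converges absolutely in $L_1$.

Apply Lemma 1 with $d=|k-l|$, and use $1+d\le(1+k)(1+l)$ and (A4). We obtain $T(\widehat\Omega-\mathbb E\widehat\Omega)=Z^{(1)}+Z^{(2)}$, where
$$\big\|\,\|Z^{(1)}\|_{\max}\big\|_p\le c\,n^{2/p}\,T\,x(p),\qquad\mathbb E\|Z^{(2)}\|_{\max}\le c(nT)^{-2}.$$
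This holds for $\widehat\Omega_M^{\rm NW}$, and hence for $\widehat\Omega_M$, because $K_{2M}\le2K_M$ and $R_{2M}\le4R_M$.

Take $p=3\log n$ for the expectation. For the tail bound, take $p=3\tau$ and apply Markov's inequality to both parts, noting that $Tx(\tau)\ge\log2$. ∎

## S2 Proofs of the lower bounds

### S2.1 Reduction to two scalar processes

Call a scalar linear process *admissible* if it satisfies Definition 1 in dimension one, with some constant $c$ in place of $c_0$. The *affinity* of two processes is $\int d\mathbb P_0\wedge d\mathbb P_1$, where $\mathbb P_0,\mathbb P_1$ are the laws of their first $T$ observations. We use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6):
$$\int d\mathbb P_0\wedge d\mathbb P_1\ge\tfrac12\exp\{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\}.\tag{S5}$$

**Lemma 2.** *Suppose that two admissible processes have affinity at least $n^{-3/4}/4$, and that their long-run variances differ by at least $\Delta$. Then every estimator of $\Omega$ has error at least $c\Delta$, with probability at least $1-\exp(-n^{1/4}/8)$, under some process in $\mathcal P_n$. The coordinates of that process are independent rescaled copies of the two given ones. The same holds with $\Gamma(h)$ in place of $\Omega$.*

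*Proof.* For $\theta\in\{0,1\}^n$ take independent coordinates, the $i$th being a copy of process $\theta_i$. Use the joint filtration. For $i\ne j$,
$$\mathbb E[X_{it}X_{js}\mid\mathcal F_{t-k}]=\mathbb E[X_{it}\mid\mathcal F_{t-k}]\,\mathbb E[X_{js}\mid\mathcal F_{t-k}].$$
The factors are independent, so the $L_1$ norm is at most $c\rho_1(k)\le c\rho_2(k)$. Multiplying the innovations and the weights by a small constant puts all $2^n$ processes in $\mathcal P_n$. Their parameters $\Omega_\theta$ are then at least $2c\Delta$ apart.

The events $E_\theta=\{\|\widetilde\Omega-\Omega_\theta\|_{\max}<c\Delta\}$ are disjoint. Hence
$$2^{-n}\sum_\theta\mathbb P_\theta(E_\theta)\le2^{-n}\int\max_\theta d\mathbb P_\theta=\Big(\frac12\int d\mathbb P_0\vee d\mathbb P_1\Big)^n\le\Big(1-\frac{n^{-3/4}}8\Big)^n.\qquad∎$$

In what follows, $G(z)=M^{-1}(1+z+\dots+z^{M-1})$.

### S2.2 White noises made of bursts

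**Lemma 3.** *There is an integer $\bar M\asymp(\log n)^{1/\gamma_1}$ with the following property. Let $1\le M\le\bar M$ and*
$$\delta=c_*\min\Big\{M^{-r},\sqrt{M(\log n)^a/T}\Big\},$$
*where $c_*\le1/32$ is a sufficiently small constant. Then there are admissible processes*
$$Y^{(0)}_t=X_t^{(0)},\qquad Y_t^{(1)}=\big(1-\delta G(L)^2\big)X_t^{(1)},$$
*with innovations of unit variance and affinity at least $n^{-3/4}/4$.*

*Proof.* **Step 1: scales.** Put $N_\nu=(c_\rho\log(n)/2)^{1/\gamma_\nu}$ if $\gamma_\nu<\infty$, and $N_\nu=0$ otherwise. Then
$$n^{-1/2}\le\rho_\nu(k)\quad\text{for }1\le k\le N_\nu.\tag{S6}$$
Let
$$\bar M=1+\lfloor(N_1\wedge N_2)/20\rfloor,\qquad\bar m=1+\lfloor N_2/4\rfloor,\qquad B=(2\log n)^{1/\alpha}\ge1 .$$
Set $D=4(M-1)+1$, so that $D\le\bar m$. Set $J=\lfloor\bar m/D\rfloor$ and $m=JD$. Then $\bar m/2\le m\le\bar m$ and $B^2m\asymp(\log n)^{a-1}$. Moreover,
$$k_1:=5(M-1)\le N_1,\qquad k_2:=2k_1+2(m-1)\le N_2.\tag{S7}$$

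**Step 2: pulse shapes.** Let $\Theta=1-\delta G^2$. On the unit circle $G^2=z^{M-1}|G|^2$, so $|\Theta|^2=1-u$, where
$$u=\delta\Psi|G|^2,\qquad\Psi=z^{M-1}+z^{1-M}-\delta|G|^2 .$$
Here $\Psi$ is a real-valued trigonometric polynomial of degree at most $M-1$, and $|\Psi|_1\le3$. Define the real polynomials
$$g_1=\tfrac14z^{M-1}(1+\Psi)G,\qquad g_2=\tfrac14z^{M-1}(1-\Psi)G,\qquad g_3=\tfrac14z^{M-1}\Psi G^2 .$$
The first two have degree at most $3(M-1)$, and the third has degree at most $4(M-1)$. Each satisfies $|g_k|_1\le1$ and has coefficients bounded by $1/M$. On the unit circle,
$$4\delta\big(|g_1|^2-|g_2|^2\big)=u,\qquad16\delta^2|g_3|^2=u^2.\tag{S8}$$

Put $f=(|g_1|^2+|g_2|^2)/4$, so that $|f|_1\le1/2$. By the Fejér–Riesz theorem, $1-f=|A|^2$ for a real polynomial $A$ of degree at most $3(M-1)$, with $A(0)>0$ and no zeros in the closed unit disc. Write $\log(1-f)=\sum_jf_jz^j$. Then $f_j=f_{-j}$ and $\sum_j|f_j|\le\log2$. Since $A=\exp(f_0/2+\sum_{j\ge1}f_jz^j)$, we get $|A|_1\le\sqrt2$.

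**Step 3: bursts.** Mark each integer independently with probability $q=1/(2B^2Mm)$. Give each marked integer an independent type in $\{1,2,3,4\}$. In model $\theta\in\{0,1\}$ the type has law $p^{(\theta)}$, where
$$p^{(0)}=\big(\tfrac14+4\delta,\ \tfrac14-4\delta,\ 16\delta^2,\ \tfrac12-16\delta^2\big),\qquad p^{(1)}=\big(\tfrac14,\ \tfrac14,\ 0,\ \tfrac12\big).$$
Let $\omega_s$ record the mark and the type at $s$.

Retain a marked $s$ if none of the preceding $m-1$ integers is marked. This is a one-sided version of the hard-core thinning of Matérn (1986). A retained $s$ starts pulses of its type at $s,s+D,\dots,s+(J-1)D$. Retained points are at least $m$ apart, so any two pulses start at least $D$ apart.

Let $I_{kt}$ indicate that a pulse of type $k$ starts at $t$. It depends only on the $\omega_s$ with $t-2(m-1)\le s\le t$. Its mean is $vp_k^{(\theta)}$, where
$$v=Jq(1-q)^{m-1}\ge Jq/2\ge(4BM)^{-2}.$$

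Let $\{\epsilon_t\},\{\tilde\epsilon_t\},\{\epsilon_t^*\}$ be independent sequences of independent symmetric signs, also independent of $\omega$. Put $\eta_{kt}=v^{-1/2}I_{kt}\tilde\epsilon_t$. The sequences $\epsilon,\eta_1,\eta_2,\eta_3$ are mutually uncorrelated white noises, and $\eta_k$ has variance $p_k^{(\theta)}$. Define
$$U_t=A(L)\epsilon_t+g_1(L)\eta_{1t}+g_2(L)\eta_{2t},\qquad V_t=\Theta(L)U_t+g_3(L)\eta_{3t}.$$
Pulses of type 4 have no effect. Since pulses do not overlap, $|g_k(L)\eta_{kt}|\le4B$. Thus $|U_t|$ and $|V_t|$ are at most $cB$.

Normalise spectral densities so that unit white noise has density one.

- In model 1, $U$ has density $|A|^2+f=1$, and $V=\Theta(L)U$.
- In model 0, (S8) shows that $U$ has density $1+u$. Hence $V$ has density $(1-u)(1+u)+u^2=1$.

Let $\xi=V$ in model 0 and $\xi=U$ in model 1. In both models $\xi$ is white noise of unit variance.

**Step 4: the rare regime.** Let $\{\zeta_t\}$ be a stationary Markov chain on $\{0,1\}$, independent of all the above, with $\Pr(\zeta_t=1)=n^{-1/2}$. At each step it is redrawn from its stationary law with probability $1/(2T+4M)$, and otherwise keeps its value. In model $\theta$ set
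$$X_t=X_t^{(\theta)}=\zeta_t\xi_t+(1-\zeta_t)\epsilon_t^* .$$
Let $\mathcal F_t$ be generated by the whole chain and by the marks, types and signs up to time $t$. By Jensen's inequality, the bounds below also hold for the natural filtration of $X$.

The variable $\xi_t$ is a linear combination of signs with indices in $[t-k_1,t]$. Its coefficients depend only on the $\omega_s$ with $t-k_1-2(m-1)\le s\le t$. Consequently, for $s\le t$,
$$\mathbb E[\xi_t\mid\mathcal F_{t-k}]=0\quad(k>k_1),\qquad\mathbb E[\xi_t\xi_s\mid\mathcal F_{t-k}]=\mathbf 1\{s=t\}\quad(k>k_2).$$
To check the second identity when $s<t-k_1$, condition first on $\mathcal F_{t-k_1-1}$. When $s\ge t-k_1$, the product is independent of $\mathcal F_{t-k}$.

Write $\mathbb E_k$ for conditioning on $\mathcal F_{t-k}$, $k\ge1$. We have $\mathbb E_kX_t=\zeta_t\mathbb E_k\xi_t$ and $X_t^2-1=\zeta_t(\xi_t^2-1)$. For $s<t$,
$$\mathbb E_k[X_tX_s]=\zeta_t\zeta_s\,\mathbb E_k[\xi_t\xi_s]+\zeta_t(1-\zeta_s)\,\mathbb E_k[\xi_t]\,\mathbb E_k[\epsilon_s^*].$$
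Thus $X$ is white noise of unit variance. The left side of (A2) is at most $n^{-1/2}\mathbf 1\{k\le k_1\}$, and that of (A3) is at most $2n^{-1/2}\mathbf 1\{k\le k_2\}$. By (S6) and (S7), both conditions hold with constant 2.

For (A1), a sufficiently large constant $c_2$ gives
$$\mathbb E\exp(|X_t/c_2|^\alpha)\le\exp(c_2^{-\alpha})+n^{-1/2}n^{1/4}\le2 .$$
For (A4), the coefficients of $\Theta$ satisfy $\sum_j(1+j)^r|\Theta_j|\le1+\delta(2M)^r\le c$. Both processes are therefore admissible.

**Step 5: affinity.** In both models, $(V_1,\dots,V_T)$ is the same function of the signs and of at most $T+k_2$ of the variables $\omega_s$. Since $\delta\le1/32$,
$$\mathrm{KL}(p^{(1)}\|p^{(0)})\le\sum_{k=1}^4\frac{(p_k^{(1)}-p_k^{(0)})^2}{p_k^{(0)}}\le209\,\delta^2 .$$
Also $k_2\le12m$. The divergence of the law of this vector in model 1 from its law in model 0 is therefore at most
$$209(T+k_2)q\delta^2\le c\,\delta^2\Big(1+\frac T{M(\log n)^{a-1}}\Big)\le\frac14\log n,$$
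provided that $c_*$ is small. By (S5), these two laws have affinity at least $n^{-1/4}/2$.

The event that $\zeta_t=1$ for all $1-2M\le t\le T$ is independent of $V$ and has probability at least $n^{-1/2}/2$. On this event $Y_t^{(\theta)}=V_t$ for $1\le t\le T$, in both models. The affinity of $Y^{(0)}$ and $Y^{(1)}$ is thus at least $n^{-3/4}/4$. ∎

### S2.3 Independent innovations

The term $\phi_0$ comes from the usual perturbation of the spectrum near zero. We use a density with very light tails so as to cover every $\alpha$.

**Lemma 4.** *There are two admissible processes with affinity at least $n^{-1/4}/2$ whose long-run variances differ by at least $c(1\wedge\phi_0)$.*

*Proof.* Let $X_t$ be independent with density proportional to $e^{-\cosh x}$. This law is symmetric, sub-Gaussian and sub-Weibull of every order. With $c_*\le1/2$ small, put
$$M=\big\lceil(T/\log n)^{1/(2r+1)}\big\rceil,\qquad\delta=c_*M^{-r}\asymp1\wedge\phi_0 .$$
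Let $Y^{(0)}=X$, and let $Y^{(1)}$ be the stationary solution of $Y_t=\delta G(L)Y_{t-1}+X_t$. Its weights are the coefficients $C_j$ of $\sum_{k\ge0}(\delta zG(z))^k$. They satisfy $\sum_j|C_j|\le2$ and
$$\sum_j(1+j)^r|C_j|\le\sum_{k\ge0}\delta^k(1+kM)^r\le c .$$
Both processes are admissible, and their long-run variances have ratio $(1-\delta)^{-2}$.

The law $\mathbb P_1$ is the mixture of its conditional laws given the observations before time 1. By convexity of the divergence,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\sum_{t=1}^T\mathbb E\big[\cosh(y_t-\mu_t)-\cosh y_t\big],\qquad\mu_t=\delta G(L)y_{t-1}.$$
Here $(y_t)_{t\le0}$ follows model 1 and, independently, $(y_t)_{t\ge1}$ follows model 0. By symmetry, the $t$th term equals $\mathbb E[\cosh X_1]\,(\mathbb E\cosh\mu_t-1)$.

The variable $\mu_t$ is a linear form in independent copies of $X_1$. By Young's convolution inequality, its coefficients have $\ell_2$ norm at most $2\delta/\sqrt M$. Hence $\mathbb E\cosh\mu_t-1\le c\delta^2/M$. The divergence is at most $cT\delta^2/M\le\frac14\log n$, and (S5) applies. ∎

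### S2.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The long-run variances in Lemma 3 are $1$ and $(1-\delta)^2$, so they differ by at least $\delta$. Put $y=(\log n)^a/T$ and take $M=\bar M\wedge\lceil y^{-1/(2r+1)}\rceil$.

If $y\ge1$, then $M=1$ and $\delta=c_*$. If $y<1$, then $M^{-r}\gtrsim\phi_1$ and $\sqrt{My}\gtrsim\phi_1\wedge\phi_2$. In either case $\delta\gtrsim1\wedge\phi_1\wedge\phi_2$.

One of Lemmas 3 and 4 therefore gives a separation of at least $c(1\wedge\phi)$, and Lemma 2 gives the stated probability. Each process used is a time-invariant function of an i.i.d. sequence, so it is strictly stationary and ergodic. ∎

*Proof of Corollary 1.* For the upper bound, expand $T\widehat\Gamma_T(h)$ as in the proof of Theorem 1. Apply Lemma 1 with $M=1$ and $d=|h+l-k|\le h+k+l$. Since $T\le n^\beta$, we have $K_1=R_1\lesssim(\log n)^{a-1}$. The expected deviation is then $O(\sqrt y+y)$, where $y=(\log n)^a/T\le1$. The bias is $O(h/T)$.

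For the lower bound, apply Lemma 3 with $M=1$ and sample size $T+h$. The two processes are white noises with variances $1$ and $(1-\delta)^2$, where $\delta\asymp\sqrt y$. Apply the filter $1+L^h$ to both. They remain admissible, with a constant depending on $h$, and their lag-$h$ autocovariances differ by at least $\delta$.

Any $T$ consecutive filtered observations are a function of $T+h$ consecutive original ones. The affinity is therefore still at least $n^{-3/4}/4$, and Lemma 2 completes the proof. ∎
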